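# Stochastic subspace descent is minimax optimal for learning a random linear recurrence without a backward pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subspace descent (SSD) replaces a gradient in $\mathbb R^d$ by $\ell$ directional derivatives. These can be computed forward in time, at the price of a factor $d/\ell$ in the rate. We give an explicit least-squares problem on which no forward method avoids this price, even if it sees every Jacobian and has unlimited computing power. The task is to estimate a $d$-dimensional initial state of an $n$-dimensional linear recurrence ($2\le d\le n$, $n\ge3$) from $K$ noisy scalar outputs, each produced by $T\ge4$ fresh random rotations. An algorithm reads one stage at a time and records a total of $B$ bits about the stages. For signal and Laplace noise of unit size, and at most $\sqrt T$ forward sweeps per sample, the minimax excess risk is
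$$\min\Big\{1,\ \frac dK+\frac{d^2\,nT\ln T}{B}\Big\}$$
up to absolute constants. Projected SSD with rounded arithmetic attains this risk whenever it is non-trivial, and one backward sweep replaces $d^2$ by $d$. The lower bound allows adaptivity, minibatches and learned feedback. It rests on a new communication inequality for products of Haar matrices. For a related recurrence with more parameters than states, we show that a one-pass learner needs $\Omega(nd)$ bits per sample to match the rate of backpropagation. Up to the word length, this is the memory of real-time recurrent learning.

**Keywords:** randomized methods · forward-mode differentiation · online learning · communication complexity · minimax rates

## 1 Introduction

The subject of this paper is the stochastic optimization problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\tfrac12\,\mathbb E\,\big(F(x)-y\big)^2, \tag{1}$$
in which the prediction $F(x)$ is the output of $T$ successive stages and each stage is driven by its own data. The adjoint method, or backpropagation, differentiates $F$ by visiting the stages in reverse order. This is impossible when the data can only be read forward and are too large to keep.

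Kozak, Becker, Doostan and Tenorio [1], motivated by the memory demands of adjoints, analyze stochastic subspace descent,
$$x_{k+1}=x_k-\alpha\,P_kP_k^\top\nabla f(x_k). \tag{2}$$
Here $P_k$ consists of $\ell$ columns of a Haar orthogonal matrix, scaled by $\sqrt{d/\ell}$. An iteration carries $\ell$ tangent vectors forward through the stages. The guaranteed number of iterations is $d/\ell$ times that of gradient descent.

Is this loss due to the method, or to the direction of time? Lower bounds for derivative-free oracles do not decide the question, because a forward method is not confined to such an oracle. It can inspect each Jacobian, compress it nonlinearly, pool a batch of samples, and adapt to earlier sweeps and earlier samples.

We answer the question for the recurrence
$$u_0=x\in\mathbb R^d\subseteq\mathbb R^n,\qquad u_t=J_tu_{t-1}\quad(1\le t\le T),\qquad F(x)=\sqrt n\;c^\top u_T. \tag{3}$$
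The unit vector $c$ is known, and each sample has its own independent uniformly random rotations $J_t$. The objective (1) is then a quadratic with identity Hessian, and derivatives neither vanish nor explode. With $m\le\sqrt T$ forward sweeps and bounded signal-to-noise ratio, none of the devices above improves on SSD by more than a constant factor.

*Online learning.* Real-time recurrent learning (RTRL) [5] obtains exact gradients in one forward sweep by carrying the $n\times d$ sensitivity matrix. Many methods try to keep its accuracy with much less memory [4, 6, 7]. Our bounds show that, in general, this memory can be saved only by using more samples.

*Pipelines.* When the stages reside on different processors, the scarce resources are communication and sequential rounds. The same bounds apply, with no limit on local storage.

### 1.1 Related work

*Forward methods.* Random directional derivatives are analyzed in [1, 2] and used for neural networks in [3, 4]. Their slowdown is computed for linear networks in [8] and measured for language models in [10]. Unbiased low-rank approximations of RTRL appear in [6], and [7] gives an approximation that is optimal within a class of Kronecker sums. Synthetic gradients [9] learn to predict the adjoint. These works study particular algorithms or families of algorithms.

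*Oracle lower bounds.* Dimension factors are known to be necessary for noisy function values [11], for several evaluations per sample [12], and for exact values of smooth convex functions [13]. In those models the restriction to scalar observations is an assumption. We give the algorithm the complete data of each stage and derive a comparable limitation.

*Checkpointing.* Checkpointing [14] recomputes states in order to run the adjoint. It still reads the stages in reverse order, so it requires data that can be replayed from intermediate positions. Our lower bounds do not apply when a full reversal is available.

*Communication and memory.* Estimation with few bits per sample is studied in [15, 16]. We follow [15] in bounding Fisher information and applying the van Trees inequality [24]. Those bounds restrict an algorithm that has fewer than about $d$ bits per sample. Ours may write far more than $d$ bits at every stage, so the proof must use the order of the stages. Memory lower bounds for linear prediction [17, 18] concern learners that see each feature vector, whereas here no stage knows it.

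The closest structural precedent is pointer chasing, in which speaking in the wrong order is costly [19, 20]. Theorem 1 is a counterpart for rotations that quantifies weak correlation and covers sums over samples. Its proof borrows the idea of revealing extra information to control a covariance from Eldan [21], in the form of the linear tilts of [22]. It also uses patience sorting [23].

### 1.2 Structure of this document and contributions

Section 2.1 bounds what an algorithm can learn about a gradient (Theorem 1 and Corollary 1). Section 2.2 derives the lower bound for optimization (Theorem 2), the matching upper bound for SSD (Theorem 3), and the minimax rate (Corollary 2). Section 2.3 treats RTRL (Theorem 4). Section 3 gives examples, and all proofs are in the Appendix.

To our knowledge Theorems 1, 2 and 4 are new. The main technical work is in Theorem 1. Theorem 3 combines the standard analysis of stochastic gradients with randomized rounding as in [25].

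Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The variance of a random vector is the trace of its covariance. The letter $C$ denotes a positive absolute constant that may change between occurrences.

## 2 Main results

We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$ and write $\Pi$ for the projection onto them. For sample $k$, the prediction (3) equals $\langle a_k,x\rangle$, where
$$a_k=\sqrt n\;\Pi\,J_{k,1}^\top\cdots J_{k,T}^\top\,c,\qquad \mathbb E\,a_ka_k^\top=I_d .$$

**Assumptions.** Let $2\le d\le n$.

- **(A0)** The matrices $J_{k,t}$, for $1\le k\le K$ and $1\le t\le T$, are independent and Haar distributed on $SO(n)$.
- **(A1)** The labels are $y_k=\langle a_k,x_*\rangle+\xi_k$ with $\|x_*\|\le R$. The $\xi_k$ are independent centered Laplace variables of variance $\sigma^2>0$, independent of the matrices.
- **(A2)** The samples are divided in advance into batches. The algorithm keeps a *record*, which initially holds a random seed and the labels, if there are any. At each of at most $B$ steps it uses the record to select a batch and a stage $t$, and appends one bit. This bit is any measurable function of the record and of the matrices $J_{k,t}$ with $k$ in that batch. The output is any measurable function of the final record.
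- **(A3)** In every run, and for every batch, the list of selected stages has no strictly decreasing subsequence of length greater than $m$.

Under (A0) and (A1), the excess risk is $f(x)-f_*=\frac12\|x-x_*\|^2$.

We call $m$ the *backward depth*. An algorithm that makes $r$ forward sweeps over each batch has $m\le r$, and backpropagation has $m=T$. Nothing is erased from the record, and computation on it is free. Iterates and optimizer states derived from the record therefore cost nothing. Batches may be interleaved, and the bits may be divided among them adaptively.

For $1\le m\le T-2$, the bounds depend on the *effective subspace dimension*
$$\ell_*=\frac{B}{K\,n\,(T-m)\ln(eT/m)}. \tag{4}$$
When $m\le\sqrt T$, this is, up to a constant, the number of vectors per sample that can be carried through all stages at $\log T$ bits per entry.

### 2.1 Information about the gradient

**Theorem 1 (Products of rotations read in the wrong order).** *Assume (A0), (A2), (A3), with no labels and $1\le m\le T-2$. Fix $c_1,\dots,c_K\in\mathbb R^n$ of norm at most one, and let $Z=\sum_k J_{k,1}^\top\cdots J_{k,T}^\top c_k$. Then*
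$$\mathbb E\,\big\|\mathbb E[Z\mid\text{record}]\big\|^2\ \le\ \frac{C\,B}{n^2\,(T-m)\ln(eT/m)}\ =\ \frac{CK\ell_*}{n}.$$

For unit vectors $c_k$ we have $\mathbb E\|Z\|^2=K$, so the record explains only a fraction $C\ell_*/n$ of the variance. No relation between $n$, $T$ and $K$ is required.

**Corollary 1 (Gradient estimators).** *Under the hypotheses of Theorem 1, let $g=\sum_ka_k$ be the gradient of the summed predictions. Every output $\hat g$ satisfies*
$$\mathbb E\|\hat g-g\|^2\ge(1-C\ell_*/d)\,\mathbb E\|g\|^2 .$$
*If $\hat g$ is unbiased given the matrices, then $\mathbb E\|\hat g\|^2\ge \dfrac{d}{C\ell_*}\,\mathbb E\|g\|^2$.*

The estimator in (2) has $\mathbb E\|PP^\top g\|^2=(d/\ell)\,\mathbb E\|g\|^2$, which is of the same form.

Three lemmas lead to Theorem 1. The first says that knowing a rotation accurately in any direction requires much information. For a square matrix $A$ whose singular values $s_i$ are below one, put
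$$\Phi(A)=-\ln\det(I-AA^\top)=-\sum_i\ln(1-s_i^2).$$

**Lemma 1 (Information in a mean rotation).** *Let $\nu$ be a law on $SO(n)^q$, $n\ge2$, with finite relative entropy $D(\nu)$ with respect to Haar measure. If $A_1,\dots,A_q$ are the means of its components, then*
$$D(\nu)\ge\frac{n-1}{4}\sum_k\Phi(A_k).$$

Conditional means do not describe everything that an algorithm knows. It might learn a vector up to sign, which leaves the mean at zero. The next property excludes such knowledge.

**Definition 1 (Balanced law).** Let $\Lambda=16/(n-1)$. A tuple of random rotations $(J_k)$ with means $(A_k)$ is *balanced* if, for all vectors $u_k,v_k$,
$$\operatorname{Var}\Big(\sum_k u_k^\top J_kv_k\Big)\le\Lambda\sum_k\|v_k\|^2\big(\|u_k\|^2-\|A_k^\top u_k\|^2\big). \tag{5}$$

The subtracted term makes (5) stable under independent products, with the same $\Lambda$. This is why our constants do not grow with $T$.

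Call the matrices of one batch at one stage a *cell*. The second lemma gives the algorithm extra information until all cells are balanced, and shows that this costs only a constant factor.

**Lemma 2 (Balancing).** *Assume (A0) and (A2), with no labels, a fixed seed and exactly $B$ steps. On an extension of the probability space there is a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_B$, generated by countable partitions, such that $\mathcal F_0$ is trivial, $\mathcal F_j$ determines the first $j$ bits, and:*

1. *Given $\mathcal F_j$, the cells are independent. Step $j$ changes the conditional law of the selected cell only.*
2. *Given $\mathcal F_j$, the tuple $(J_{k,t}\cdots J_{k,s})_{k\le K}$ is balanced for all $s\le t$.*
3. *$\sum_{k,t}\mathbb E\,\Phi\big(\mathbb E[J_{k,t}\mid\mathcal F_B]\big)\le 6B/(n-1)$.*

The third lemma bounds how much new information about one factor of a product passes through what is already known about the other. Write $\bar X_j=\mathbb E[X\mid\mathcal F_j]$, and write $\operatorname{Var}_j$ for the variance given $\mathcal F_j$.

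**Lemma 3 (Passage through a partly known factor).** *Let $X,Y$ be bounded random elements of Euclidean spaces with $\bar X_0=0$, and let $\Gamma$ be a vector-valued bilinear map. Suppose that on each atom of $\mathcal F_{j-1}$, step $j$ leaves the conditional law of $X$ or that of $Y$ unchanged. Suppose also that $\operatorname{Var}_j\Gamma(x,Y)\le\kappa\|x\|^2$ for all $j$ and all fixed $x$. Then*
$$\sum_{j=1}^B\mathbb E\,\big\|\Gamma(\bar X_{j-1},\bar Y_j-\bar Y_{j-1})\big\|^2\le\kappa\,\mathbb E\|\bar X_B\|^2 .$$

The idea of Theorem 1 is that information about the adjoint must cross every stage. By (A3), at most $m$ stages can relay it in turn after it has reached them. It must cross the others through what was recorded beforehand, and Lemma 3 limits that amount.

### 2.2 Rates of convergence

An algorithm might learn well without estimating gradients. The next theorem applies to such algorithms too.

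**Theorem 2 (Lower bound for learning).** *Assume (A0)–(A3), $n\ge3$ and $1\le m\le T-2$. For every algorithm there is an $x_*$ with $\|x_*\|=R$ for which the output $\hat x$ satisfies*
$$\mathbb Ef(\hat x)-f_*\ \ge\ \frac1C\,\min\Big\{R^2,\ \frac{\sigma^2d^2}{K\,\min\{d,\ell_*\}}\Big\}.$$

For the upper bound we apply (2) to one sample at a time, with decreasing steps and projection onto the ball of radius $R$:
$$x_1=0,\qquad x_{k+1}=\operatorname{Proj}_R\big(x_k-k^{-1}\hat g_k\big). \tag{6}$$
Here $\hat g_k$ is the forward-mode evaluation of $P_kP_k^\top a_k\,(\langle a_k,x_k\rangle-y_k)$, with the state and the tangent vectors rounded at random after each stage. The rounding is specified in the Appendix.

**Theorem 3 (Upper bounds).** *Assume (A0) and (A1), and let $b_0=nT\lceil\log_2(13T)\rceil$.*

1. *For $1\le\ell\le d$, recursion (6) satisfies (A2) and (A3) with $m=1$ and $B=K(\ell+1)b_0$, and*
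$$\mathbb Ef(x_{K+1})-f_*\le(9R^2+\sigma^2)\,\frac{d^2}{\ell K}.$$
2. *Backpropagation with the same rounding has $m=T$ and $B=2Kb_0$, and its excess risk is at most $(9R^2+\sigma^2)\,d/K$.*

**Corollary 2 (Minimax rate).** *Assume (A0) and (A1), with $R=\sigma=1$, $n\ge3$, $T\ge4$ and $1\le m\le\sqrt T$. Over all algorithms satisfying (A2) and (A3),*
$$\inf_{\text{algorithms}}\ \sup_{\|x_*\|\le1}\big(\mathbb Ef(\hat x)-f_*\big)\ \asymp\ \min\Big\{1,\ \frac dK+\frac{d^2\,nT\ln T}{B}\Big\},$$
*with absolute constants. The upper bound is attained by (6), possibly on a subset of the samples, or by the output zero. If $m=T$ is allowed, the upper bound holds with $d$ in place of $d^2$.*

| Method | Backward depth | Bits per sample and stage | Excess risk |
|---|---|---|---|
| Backpropagation | $T$ | $O(n\log T)$ | $O(d/K)$ |
| SSD | $1$ | $O(\ell n\log T)$ | $O(d^2/(\ell K))$ |
| Any algorithm | $\le\sqrt T$ | $\ell n\log T$ | $\Omega(d^2/(\ell K))$ |
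| Any algorithm | $\le0.99\,T$ | $\ell n\log T$ | $\Omega(d^2/(\ell K\log T))$ |

*Table 1. Consequences of Theorems 2 and 3 for $R=\sigma=1$, $n\ge3$, $1\le\ell\le d$, $K\ge d^2/\ell$ and $T\ge200$.*

Thus $\sqrt T$ adaptive sweeps are no better, up to constants, than one sweep with the same number of bits. The factor $\log T$, which SSD spends to keep rounding errors from accumulating, is also necessary.

### 2.3 More parameters than states

Recurrent models usually have $d\gg n$. To cover this case, let the parameter be an input matrix $W\in\mathbb R^{n\times p}$, so that $d=np$, and consider
$$u_0=0,\qquad u_t=J_t(u_{t-1}+We_t)\quad(1\le t\le p),\qquad F(W)=\sqrt n\;c^\top u_p. \tag{7}$$
The $e_t$ are the standard basis vectors. Each sample has independent Haar rotations and its own independent uniform unit vector $c$. Its label is $F(W_*)$ plus Laplace noise as in (A1), with $\|W_*\|_F\le R$. The excess risk is $\frac12\|W-W_*\|_F^2$.

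A *one-pass learner with $S$ bits* takes the batches in turn. It sees the record and all rotations of the current batch, and appends $S$ bits per sample. The readout vectors and labels of that batch are then added to the record, and the batch is never revisited.

**Theorem 4 (Memory of real-time recurrent learning).** *Let $n\ge3$. For every one-pass learner with $S$ bits there is a $W_*$ with $\|W_*\|_F=R$ such that, after $K$ samples from (7),*
$$\mathbb Ef(\hat W)-f_*\ \ge\ \frac1C\,\min\Big\{R^2,\ \frac{\sigma^2d}{K}\cdot\frac{nd}{S}\Big\}.$$

For $R\le\sigma$, stochastic gradient descent with exact sample gradients has excess risk $O(\sigma^2d/K)$. A one-pass learner with this rate for large $K$ must have $S=\Omega(nd)$. For a square input matrix this is $\Omega(n^3)$, the number of entries stored by RTRL. In exact arithmetic, SSD carries $(\ell+1)n$ numbers and again satisfies the risk bound of Theorem 3(1).

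## 3 Examples

### 3.1 Streaming sequences

Householder factorization writes a rotation as a product of at most $n$ reflections. Hence (3) is an instance of the recurrence $u\leftarrow u-2v\langle v,u\rangle$, driven by a sequence of $nT$ input vectors $v$, each of unit length or zero. Transitions of this form are used in linear recurrent networks [26].

Suppose a learner makes $r$ passes over each sequence with $S$ bits of working memory. Writing out that memory after each stage gives an algorithm with $B=KrTS$ and $m\le r$. Take $R=\sigma=1$, $n\ge3$, $T\ge4$ and $r\le\sqrt T$. By Corollary 2, a sufficiently small excess risk $\epsilon$ requires
$$K=\Omega\Big(\frac d\epsilon\Big(1+\frac{nd\ln T}{rS}\Big)\Big)$$
samples. This remains true if the learner also trains a feedback model of any size on the past contents of its working memory.

### 3.2 Parallelism in time

Suppose $T$ processors hold one rotation each. They broadcast messages of fixed lengths in $r\le T-2$ simultaneous rounds, in order to approximate $J_T\cdots J_1v$ for a known unit vector $v$. Transposing and renumbering the matrices puts this in the form of Theorem 1, with $K=1$ and $m\le r$. An estimate computed from the broadcasts therefore has mean squared error at most $1/2$ only if $\Omega\big(n^2(T-r)\ln(eT/r)\big)$ bits are sent. With $T$ rounds, $O(nT\log T)$ bits suffice.

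## 4 Conclusions

On the recurrence (3), with at most $\sqrt T$ forward sweeps and signal and noise of unit size, random subspace descent makes optimal use of both samples and bits, up to constants. Its dimension factor is therefore a cost of working forward in time. A method that improves on it must read the data backward or exploit structure that (3) lacks, such as sparse, low-rank or repeated Jacobians.

Two cases remain open. Our lower bounds vanish as $\sigma\to0$, so they do not determine the best linear rate for noiseless labels. They also use Haar transitions, and the corresponding rates for gated networks with fixed recurrent weights are not covered.

## A Proofs of main results

### Lemma 1

Put $\psi(r)=-\ln(1-r^2)$. We first show that a law on the unit sphere of $\mathbb R^N$, $N\ge2$, whose mean has norm $r$ has relative entropy at least $\frac{N-1}2\psi(r)$ with respect to the uniform law.

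A coordinate $X$ of a uniform point has density proportional to $(1-x^2)^{(N-3)/2}$. Let $\phi(\theta)=\ln\mathbb Ee^{\theta X}$. By the Gibbs variational principle, the relative entropy is at least the Legendre transform $\phi^*(r)$.

For $r\in[0,1)$ choose $\theta\ge0$ with $\phi'(\theta)=r$, and let $\mathbb E_\theta$ refer to the law tilted by $e^{\theta X}$. Integrating the derivative of $e^{\theta x}(1-x^2)^{(N-1)/2}$ over $[-1,1]$ gives
$$(N-1)\,r=\theta\,\mathbb E_\theta(1-X^2)\le\theta\,(1-r^2).$$
Thus $(\phi^*)'(r)=\theta\ge(N-1)r/(1-r^2)$. Integration from zero proves the claim.

Now let $q=1$. Let $v_i$ be right singular vectors of the mean $A$, with singular values $s_1\ge\dots\ge s_n$. Under Haar measure, for $i<n$, the vector $Jv_i$ given $Jv_1,\dots,Jv_{i-1}$ is uniform on the unit sphere of a space of dimension $n-i+1$. Under $\nu$, its conditional mean has expectation $Av_i$. The chain rule for relative entropy and the convexity of $w\mapsto\psi(\|w\|)$ give
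$$D(\nu)\ge\sum_{i=1}^n\frac{n-i}2\,\psi(s_i)\ge\frac{n-1}4\sum_{i=1}^n\psi(s_i).$$
The last step is Chebyshev's sum inequality, since both sequences are non-increasing. In particular $s_1<1$.

For general $q$, relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. ∎

### Lemma 2

After each bit of the algorithm we append a finite string of random signs. Their distribution depends only on the extended record so far and on the selected cell. The algorithm ignores these signs. Let $\mathcal F_j$ be generated by the extended record after the $j$th bit and its signs.

Given the matrices, the probability of any finite extended record is a product of functions of the separate cells. A step modifies only the factor of the selected cell. This proves part 1, provided that the strings are almost surely finite.

For a cell with conditional law $\nu$ and means $A_1,\dots,A_q$, define
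$$\Psi(\nu)=D(\nu)-\frac{n-1}8\sum_k\Phi(A_k).$$
By Lemma 1,
$$\Psi(\nu)\ge\frac{n-1}8\sum_k\Phi(A_k)\ge0. \tag{8}$$
Put $N_k=I-A_kA_k^\top$. Suppose an observation changes $A_k$ to $A_k+\Delta_k$, where $\mathbb E\Delta_k=0$. Convexity of $-\ln\det$ gives
$$\mathbb E\,\Phi(A_k+\Delta_k)\ge-\ln\det\big(N_k-\mathbb E\Delta_k\Delta_k^\top\big)\ge\Phi(A_k)+\mathbb E\operatorname{tr}\big(\Delta_k^\top N_k^{-1}\Delta_k\big). \tag{9}$$
A bit of the algorithm raises the expectation of $D$ by its mutual information with the cell, which is at most $\ln2$. By (9), it raises the expectation of $\Psi$ by at most $\ln2$.

*One sign.* Suppose the cell is not balanced, and choose vectors that violate (5). By homogeneity we may take $\|v_k\|=1$ and $\sum_k\|u_k\|=1/4$. Let
$$X=\sum_ku_k^\top(J_k-A_k)v_k,\qquad V=\mathbb E_\nu X^2 .$$
Then $|X|\le1/2$ and $V>\Lambda\sum_ku_k^\top N_ku_k$.

Append a sign that equals $\pm$ with probability $(1\pm X)/2$. Each sign has marginal probability $1/2$. The new law is $(1\pm X)\nu$, and the new means are $A_k\pm\Delta_k$ with $\Delta_k=\mathbb E_\nu[XJ_k]$. The expected increase of $D$ is
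$$\tfrac12\,\mathbb E_\nu\big[(1+X)\ln(1+X)+(1-X)\ln(1-X)\big]\le V .$$
Since $V=\sum_ku_k^\top\Delta_kv_k$, the Cauchy–Schwarz inequality gives
$$V^2\le\Big(\sum_ku_k^\top N_ku_k\Big)\Big(\sum_kv_k^\top\Delta_k^\top N_k^{-1}\Delta_kv_k\Big)\le\frac V\Lambda\sum_k\operatorname{tr}\big(\Delta_k^\top N_k^{-1}\Delta_k\big).$$
By (9), the expected increase of $\sum_k\Phi(A_k)$ is at least $\Lambda V$. The expected change of $\Psi$ is therefore at most $V-\frac{n-1}8\Lambda V=-V$.

*Termination.* Continue to append signs until the cell is balanced. During this process $\Psi$ is a non-negative supermartingale. Almost surely it is bounded and the successive values of $V$ have a finite sum.

The least eigenvalue of $N_k$ is at least $\det N_k$, which is at least $e^{-8\Psi/(n-1)}$ by (8). Also $\sum_k\|u_k\|^2\ge1/(16q)$. Hence every sign has
$$V\ge\frac{\Lambda}{16q}\,e^{-8\Psi/(n-1)} .$$
The process therefore stops almost surely. By Fatou's lemma it does not increase the expectation of $\Psi$.

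Initially $\Psi=0$ for every cell. The expected final sum of $\Psi$ over the cells is thus at most $B\ln2$. Together with (8) and $8\ln2<6$, this proves part 3.

*Products.* Haar measure is balanced, because its means vanish and the variance in (5) equals $n^{-1}\sum_k\|u_k\|^2\|v_k\|^2$. So every cell is balanced given every $\mathcal F_j$. By independence, so is the tuple of all matrices at one stage.

Let $(J_k)$ and $(J'_k)$ be independent balanced tuples with means $(A_k)$ and $(A'_k)$. Condition on $(J_k')$ and use $\|J_k'v_k\|=\|v_k\|$. The law of total variance bounds $\operatorname{Var}\sum_ku_k^\top J_kJ'_kv_k$ by
$$\Lambda\sum_k\|v_k\|^2\Big[\big(\|u_k\|^2-\|A_k^\top u_k\|^2\big)+\big(\|A_k^\top u_k\|^2-\|A_k'^\top A_k^\top u_k\|^2\big)\Big].$$
This is (5) for the products $J_kJ_k'$, whose means are $A_kA_k'$. Induction proves part 2. ∎

### Lemma 3

The quadratic form $h_j(x)=\kappa\|x\|^2-\operatorname{Var}_j\Gamma(x,Y)$ is non-negative, hence convex. We claim that
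$$\mathbb E\big[h_j(\bar X_j)\mid\mathcal F_{j-1}\big]-h_{j-1}(\bar X_{j-1})\ \ge\ \mathbb E\big[\|\Gamma(\bar X_{j-1},\bar Y_j-\bar Y_{j-1})\|^2\mid\mathcal F_{j-1}\big].$$
If step $j$ leaves the law of $X$ unchanged, equality holds by the law of total variance. If it leaves the law of $Y$ unchanged, then $h_j=h_{j-1}$ and the right side is zero, so the claim is Jensen's inequality.

Take expectations and sum over $j$. The result follows from $h_0(\bar X_0)=0$ and $h_B(\bar X_B)\le\kappa\|\bar X_B\|^2$. ∎

### Theorem 1

Fix the seed. Pad each run to $B$ steps by repeating the last selection with constant bits, which preserves (A3). Take the filtration of Lemma 2. By Jensen's inequality it suffices to bound $\mathbb E\|\bar Z_B\|^2$. Below, a bar denotes the conditional mean at the step under discussion, and at step $B$ if no step is specified.

Divide the stages into $G\ge m+2$ consecutive blocks, each with at least $L$ stages. The values of $G$ and $L$ are chosen at the end. Let $U_{k,b}$ be the product of the rotations of sample $k$ over block $b$, with later stages on the left. Define the adjoints
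$$\lambda_{k,G}=c_k,\qquad\lambda_{k,b-1}=U_{k,b}^\top\lambda_{k,b},$$
so that $Z=\sum_k\lambda_{k,0}$. Let $\mathcal W=\sum_{k,b}\mathbb E\|\bar U_{k,b}\|_F^2$.

*Step 1: what is known about the blocks.* Let $H_L=\sum_{i\le L}1/i$. Consider a block of $L'\ge L$ stages with conditional means $A_1,\dots,A_{L'}$. By conditional independence, the mean of the product is the product of the means. Hölder's inequality for Schatten norms and the arithmetic–geometric mean inequality give
$$\|A_{L'}\cdots A_1\|_F^2\le\frac1{L'}\sum_t\operatorname{tr}\big[(A_tA_t^\top)^{L'}\big]\le\frac1{L'H_{L'}}\sum_t\Phi(A_t).$$
The second inequality uses $-\ln(1-z)\ge\sum_{i\le L'}z^i/i\ge H_{L'}z^{L'}$ for $0\le z<1$. By Lemma 2(3),
$$\mathcal W\le\frac{6B}{(n-1)\,LH_L}. \tag{10}$$

*Step 2: the order of reading.* Fix a sample and omit its index. Conditional independence gives $\bar\lambda_{b-1}=\bar U_b^\top\bar\lambda_b$. Hence, at every step, $\|\bar\lambda_b\|$ is non-decreasing in $b$.

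Maintain a set $\mathcal M$ of marked blocks, initially empty. Suppose the algorithm selects this sample's batch at a stage in an unmarked block $b$. Before the bit is written, mark $b$, and unmark the largest marked block below $b$ if there is one.

By induction, the $i$th largest marked block is the last term of a strictly decreasing subsequence of selected blocks of length $i$. Indeed, a newly marked block of rank $i$ extends the subsequence belonging to rank $i-1$, and the blocks that remain marked keep their ranks. Thus (A3) gives $|\mathcal M|\le m$.

Consider the potential
$$\mathcal H=\sum_{b\notin\mathcal M}\|\bar\lambda_{b-1}\|^2,$$
where $b$ ranges over $1,\dots,G$. It starts at zero. Updating $\mathcal M$ does not increase it, by the monotonicity just noted. Steps in other batches do not change it.

Now consider a step in this batch and in block $b'$, which is marked. Terms with $b>b'$ do not change. For $b<b'$, the matrix $\bar U_b$ does not change, so the martingale $\bar\lambda_{b-1}$ has increment $\bar U_b^\top\delta_b$, where $\delta_b$ is the increment of $\bar\lambda_b$. The marks are determined before the step. The conditional expected increase of $\mathcal H$ is therefore at most that of $\sum_b\|\bar U_b^\top\delta_b\|^2$.

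Apply Lemma 3 with $X=U_b$, $Y=\lambda_b$ and $\Gamma(X,Y)=X^\top Y$. Lemma 2(2), applied to each column of a fixed matrix $x$, gives $\operatorname{Var}_j(x^\top\lambda_b)\le\Lambda\|x\|_F^2$. Summing over steps and blocks, the final potential satisfies
$$\mathbb E\mathcal H\le\Lambda\sum_b\mathbb E\|\bar U_b\|_F^2 .$$
At least $G-m$ blocks are unmarked, so monotonicity gives $\mathcal H\ge\sum_{b=0}^{G-m-1}\|\bar\lambda_b\|^2$. Summing over the samples,
$$\sum_{b=0}^{G-m-1}\sum_k\mathbb E\|\bar\lambda_{k,b}\|^2\le\Lambda\mathcal W. \tag{11}$$

*Step 3: the sum over samples.* Samples in one batch can be dependent given the record, so the sum $Z$ needs a further argument. Fix $b$ with $1\le b\le G-m-1$, and set
$$X=(U_{k,b}\cdots U_{k,1})_k,\qquad Y=(\lambda_{k,b})_k,\qquad\Gamma(X,Y)=\sum_kX_k^\top Y_k=Z .$$
Both $X$ and $Y$ have mean zero, and they depend on disjoint sets of cells. So $\bar Z_j=\Gamma(\bar X_j,\bar Y_j)$, and each step changes at most one argument.

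Apply Lemma 2(2) to each of the $n$ coordinates of $\Gamma$. For fixed $x$ and $y$ this gives
$$\operatorname{Var}_j\Gamma(x,Y)\le\Lambda\sum_k\|x_k\|_F^2,\qquad\operatorname{Var}_j\Gamma(X,y)\le n\Lambda\sum_k\|y_k\|^2 .$$
The quantity $\mathbb E\|\bar Z\|^2$ is the sum of the expected squared increments of $\bar Z_j$. Lemma 3 bounds the increments due to $Y$. With the roles exchanged, it bounds those due to $X$. Since $\|\bar X_k\|_F\le\|\bar U_{k,b}\|_F$, we obtain
$$\mathbb E\|\bar Z\|^2\le\Lambda\sum_k\mathbb E\|\bar U_{k,b}\|_F^2+n\Lambda\sum_k\mathbb E\|\bar\lambda_{k,b}\|^2 .$$
Average over $b$ and use (10), (11) and $n\Lambda\le32$:
$$\mathbb E\|\bar Z\|^2\le\frac{\Lambda(1+n\Lambda)\,\mathcal W}{G-m-1}\le\frac{CB}{n^2\,(G-m-1)\,LH_L}.$$

*Step 4: the choice of blocks.* If $m\le T/3$, take $G=3m$ and $L=\lfloor T/(3m)\rfloor$. Then $(G-m-1)L\ge mL\ge T/6$, and
$$H_L\ge\max\{1,\ln(T/(3m))\}\ge\tfrac14\ln(eT/m).$$
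If $m>T/3$, take $G=T$ and $L=1$. Then $G-m-1\ge(T-m)/2$ and $\ln(eT/m)\le3$.

In both cases $(G-m-1)LH_L\ge(T-m)\ln(eT/m)/24$. Averaging over the seed completes the proof. ∎

### Corollary 1

Take $c_k=c$, so that $g=\sqrt n\,\Pi Z$ and $\mathbb E\|g\|^2=Kd$. Let $\bar g$ be the mean of $g$ given the record. Theorem 1 gives $\mathbb E\|\bar g\|^2\le CK\ell_*$. The first claim follows from $\mathbb E\|\hat g-g\|^2\ge\mathbb E\|g\|^2-\mathbb E\|\bar g\|^2$.

For unbiased $\hat g$ with finite second moment,
$$\mathbb E\|g\|^2=\mathbb E\langle\hat g,g\rangle=\mathbb E\langle\hat g,\bar g\rangle .$$
The Cauchy–Schwarz inequality gives the second claim. ∎

### Theorem 2

*Step 1: a van Trees inequality on the sphere.* Draw $x_*$ uniformly from the sphere of radius $R$ in $\mathbb R^d$, which has dimension $d'=d-1$. We may assume $\|\hat x\|\le R$, since projection does not increase the error.

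Given the matrices, the labels have a density $p_x$ that is Lipschitz in $x$. The gradient of $\ln p_x$ along the sphere, evaluated at $x_*$, is the score
$$s=\frac{\sqrt2}{\sigma}\sum_k\operatorname{sign}(\xi_k)\,a_k^\perp,$$
where $a_k^\perp$ is the component of $a_k$ orthogonal to $x_*$. Put
$$\mathcal E=\mathbb E\|\hat x-x_*\|^2,\qquad\mathcal I=\mathbb E\,\big\|\mathbb E[s\mid\text{record},x_*]\big\|^2 .$$

For fixed data and seed, $x\mapsto\langle\hat x,x\rangle$ is an eigenfunction of the spherical Laplacian with eigenvalue $-d'/R^2$. Integrate by parts on the sphere against $p_x$, and then integrate over the data and the seed. This gives
$$\frac{d'}{R^2}\,\mathbb E\langle\hat x,x_*\rangle=\mathbb E\langle\hat x,s\rangle=\mathbb E\langle\hat x-x_*,s\rangle\le\sqrt{\mathcal E\,\mathcal I}.$$
The left side is at least $d'(1-\sqrt{\mathcal E}/R)$. Therefore
$$\mathcal E\ge\tfrac14\min\{R^2,\ d'^2/\mathcal I\}. \tag{12}$$

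*Step 2: removing the labels.* Conditioning on the labels makes the stages dependent. Conditioning on the whole forward trajectory restores their independence.

Fix $x_*$. Let $w_{k,0}=x_*/R$ and $w_{k,t}=J_{k,t}w_{k,t-1}$. Choose a measurable map $w\mapsto O(w)\in SO(n)$ with $O(w)e_n=w$, and write
$$J_{k,t}=O(w_{k,t})\begin{pmatrix}J'_{k,t}&0\\0&1\end{pmatrix}O(w_{k,t-1})^\top. \tag{13}$$
Given the earlier stages, $J_{k,t}O(w_{k,t-1})$ is Haar distributed and has last column $w_{k,t}$. Given that column, its law is invariant under right multiplication by $SO(n-1)$. It follows that the $J'_{k,t}$ are independent Haar elements of $SO(n-1)$, independent of all the $w_{k,t}$.

Let $\mathcal G$ be generated by the seed, the noises and the vectors $w_{k,t}$. The labels are $\mathcal G$-measurable. Given $\mathcal G$, the algorithm is therefore an algorithm without labels for the matrices $J'_{k,t}$, with the same $B$ and $m$.

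*Step 3: the Fisher information.* Let $c_k\in\mathbb R^{n-1}$ consist of the first $n-1$ coordinates of $\operatorname{sign}(\xi_k)\,O(w_{k,T})^\top c$. These vectors are $\mathcal G$-measurable and have norm at most one. By (13),
$$s=\frac{\sqrt{2n}}\sigma\;\Pi\,O(x_*/R)\begin{pmatrix}\sum_kJ_{k,1}'^\top\cdots J_{k,T}'^\top c_k\\0\end{pmatrix}.$$
Conditioning on $\mathcal G$ as well as on the record can only increase $\mathcal I$. Theorem 1 in dimension $n-1$ now gives $\mathcal I\le CK\ell_*/\sigma^2$. Also $\mathcal I\le\mathbb E\|s\|^2\le2Kd/\sigma^2$.

Substitute both bounds into (12) and use $d'\ge d/2$. The resulting lower bound holds on average over $x_*$, and hence for some $x_*$. ∎

### Theorem 3

*Rounding.* Let $\mathcal Q$ round each coordinate independently to one of the two neighboring multiples of $h=1/(T\sqrt n)$, without bias. The rounding error has norm at most $1/T$ and covariance at most $h^2I/4$.

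For a unit vector $v\in\mathbb R^d$, put $\tilde u_0=v$ and $\tilde u_t=\mathcal Q(J_t\tilde u_{t-1})$. Then $\|\tilde u_t\|\le2$. The cubes of side $h$ centered at the possible values lie in the ball of radius $3$, whose volume is at most $(18\pi e/n)^{n/2}$. There are thus at most $(13T)^n$ possible values, and recording the whole sweep takes $b_0$ bits.

The rounding errors are martingale differences and the $J_t$ are orthogonal. Hence, given the sample,
$$\sqrt n\,c^\top\tilde u_T=\langle a,v\rangle+\eta,\qquad\mathbb E\eta=0,\qquad\mathbb E\eta^2\le\frac{nTh^2}{4}\le1 .$$

*Part 1.* Let $q_1,\dots,q_\ell$ be the normalized columns of $P_k$. Carry these vectors and $x_k/\|x_k\|$ through the stages together, with independent rounding. The last vector is omitted if $x_k=0$. This uses at most $(\ell+1)b_0$ bits and has backward depth one. Set $\hat g_k=\hat r\,\hat a$, where
$$\hat r=\langle a_k,x_k\rangle+\|x_k\|\eta_0-y_k,\qquad\hat a=\frac d\ell\sum_{i=1}^\ell q_i\big(\langle a_k,q_i\rangle+\eta_i\big).$$
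Given $x_k$ and the sample, $\hat r$ and $\hat a$ are independent, and
$$\mathbb E\hat a=a_k,\qquad\mathbb E\|\hat a\|^2\le\frac d\ell\big(\|a_k\|^2+d\big). \tag{14}$$

Write $z=x_k-x_*$, so that $\|z\|\le2R$ and $\mathbb E[\hat g_k\mid x_k]=z$. For unit $v$ we have $\mathbb E\langle a_k,v\rangle^4=3n/(n+2)\le3$. The Cauchy–Schwarz inequality then gives $\mathbb E\|a_k\|^2\langle a_k,z\rangle^2\le3d\|z\|^2$. Consequently
$$\mathbb E\big[\|\hat g_k\|^2\mid x_k\big]\le\frac d\ell\Big(4d\|z\|^2+2d(\sigma^2+R^2)\Big)\le M:=\frac{d^2}\ell\,(18R^2+2\sigma^2).$$

Let $\mathcal E_k=\mathbb E\|x_k-x_*\|^2$. Projection is non-expansive, so
$$\mathcal E_{k+1}\le(1-1/k)^2\,\mathcal E_k+M/k^2 .$$
Multiplying by $k^2$ and summing gives $\mathcal E_{K+1}\le M/K$, which is the claim.

*Part 2.* Obtain $\hat r$ by one forward sweep. Then carry $c$ backward through the matrices $J_t^\top$ with the same rounding, and apply $\sqrt n\,\Pi$ to obtain $\hat a$. Property (14) holds with $\ell=d$, and the rest of the proof is unchanged. ∎

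### Corollary 2

For $T\ge4$ and $m\le\sqrt T$ we have $m\le T-2$ and $(T-m)\ln(eT/m)\asymp T\ln T$. Theorem 2 gives the lower bound.

For the upper bound, let $N=\lfloor B/b_0\rfloor$. The output zero has excess risk at most $1/2$, which suffices when $N<2$. If $2\le N<2K$, apply Theorem 3(1) to $\lfloor N/2\rfloor$ samples with $\ell=1$. If $N\ge2K$, use all samples and $\ell=\min\{d,\lfloor N/K\rfloor-1\}$. In both cases the excess risk is $O(d/K+d^2/N)$.

When $m=T$ is allowed and $N\ge2$, apply Theorem 3(2) to $\min\{K,\lfloor N/2\rfloor\}$ samples. ∎

### Theorem 4

The matrices $M_{k,t}=J_{k,p}\cdots J_{k,t}$ are independent and Haar distributed. If $w_t$ are the columns of $W$, the prediction for sample $k$ is $\sqrt n\sum_tc_k^\top M_{k,t}w_t$.

Draw the columns of $W_*$ independently and uniformly from the sphere of radius $R/\sqrt p$. This product of spheres has dimension $d'=p(n-1)\ge d/2$, and linear functions are eigenfunctions of its Laplacian with eigenvalue $-d'/R^2$. The proof of (12) therefore applies.

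Fix $W_*$, with normalized columns $\omega_t$, and let $z_{k,t}=M_{k,t}\omega_t$. As in (13), write
$$M_{k,t}=O(z_{k,t})\operatorname{diag}(M'_{k,t},1)\,O(\omega_t)^\top .$$
Let $\mathcal G$ be generated by the seed and all $z_{k,t}$, $c_k$ and $\xi_k$. Given $\mathcal G$, the labels are fixed and the $M'_{k,t}$ are independent Haar elements of $SO(n-1)$.

Let $A_{k,t}$ be the mean of $M'_{k,t}$ given $\mathcal G$ and the $KS$ recorded bits. The joint conditional law of these matrices has expected relative entropy at most $KS\ln2$. Lemma 1 and $\|A\|_F^2\le\Phi(A)$ give
$$\sum_{k,t}\mathbb E\|A_{k,t}\|_F^2\le\frac{4KS\ln2}{n-2}.$$

Let $c'_{k,t}$ consist of the first $n-1$ coordinates of $O(z_{k,t})^\top c_k$. Given $z_{k,t}$, it has mean zero and covariance $I/n$. Up to a fixed isometry, the conditional mean of the $t$th column of the score is
$$\frac{\sqrt{2n}}\sigma\sum_k\operatorname{sign}(\xi_k)\,A_{k,t}^\top c'_{k,t}.$$

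The conditional law of a batch is Haar measure restricted to the matrices that produce its bits. So $A_{k,t}$ is determined before $(c_k,\xi_k)$ is revealed. The terms belonging to other samples of the same batch, or of earlier batches, do not involve $(c_k,\xi_k)$ either. The terms of the sum are therefore orthogonal in $L^2$, and
$$\mathcal I\le\frac2{\sigma^2}\sum_{k,t}\mathbb E\|A_{k,t}\|_F^2\le\frac{CKS}{\sigma^2n}.$$
Substitution into (12) proves the theorem.

For the upper bounds stated after the theorem, the feature vector $a_k=\sqrt n\,(M_{k,t}^\top c_k)_t$ consists of independent blocks, each uniform on a sphere of radius $\sqrt n$. Hence $\mathbb Ea_ka_k^\top=I$ and $\mathbb E\langle a_k,v\rangle^4\le3$ for unit $v$. The proof of Theorem 3 then applies without rounding. ∎
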